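# The Speed Limit of Stochastic Optimization in Hyperbolic Space Is Attained Without a Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-rate-free methods for stochastic geodesically convex optimization are known to match tuned Riemannian SGD up to logarithmic factors. We determine how far this guarantee can be improved in hyperbolic space, including the leading constant. Let $n\ge2$ be the dimension, $L$ the gradient bound, $D$ the bound on the distance to a minimizer, and $\zeta$ the usual curvature factor. As $\zeta\to\infty$ and $T/\zeta\to\infty$, the minimax error after $T$ queries is
$$(1+o(1))\sqrt{\frac{8(n-1)}{27n}}\;LD\sqrt{\frac{\zeta}{T}}.$$
A method that is not given $D$ comes arbitrarily close to this constant, so the price of adaptivity tends to one. When $\zeta\gg\log T$, no step size schedule for Riemannian SGD attains the constant. In the hyperbolic plane every schedule needs asymptotically twice as many queries. The minimax formula follows from a finer law, which gives the query complexity for a prescribed slope profile as an explicit integral.

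## 1 Introduction

Consider the problem
$$\min_{x\in\mathcal M}f(x),\tag{1}$$
in which $\mathcal M$ is a Hadamard manifold with sectional curvature at least $\kappa<0$. The geodesically convex function $f$ is accessed through stochastic subgradients of norm at most $L$. If the distance $d_0$ from the initial point to a minimizer is known, Riemannian stochastic gradient descent (RSGD; Bonnabel, 2013) can be tuned to reach error $O(Ld_0\sqrt{\zeta/T})$, where $\zeta=\sqrt{|\kappa|}d_0\coth(\sqrt{|\kappa|}d_0)$ (Zhang & Sra, 2016).

Dodd, Sharrock and Nemeth (2024) removed the need to know $d_0$. Their schedules RDoG and RDoWG read the step size off the distance already travelled. Tamed versions achieve the tuned rate with high probability, times three logarithmic factors. In Euclidean space some unbounded factor is unavoidable (Carmon & Hinder, 2024). Negative curvature, however, supplies a length scale, and this may change the cost of not knowing $d_0$. We show that the cost disappears asymptotically.

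**Contributions:** Let $F(r)$ be the least value of $f$ within distance $r$ of the initial point, and let $s(r)=-F'(r)$. In $n$-dimensional hyperbolic space, the number of queries needed to reach the value $F(R)$ is, to leading order,
$$\frac{2(n-1)}{n}\sqrt{|\kappa|}\,L^2\int_0^R\frac{dr}{s(r)^2}.\tag{2}$$

- A learning-rate-free algorithm achieves (2) on every instance, without knowing $s$ or $d_0$ (Theorem 3.7).
- For every prescribed profile of small slopes, no algorithm beats (2) on all functions that are at least that steep (Theorem 3.10).
- Together these give the minimax constant and a price of adaptivity tending to one (Corollary 3.11).
- The factor $(n-1)/n$ is out of reach for RSGD under any step sizes (Theorem 3.5). With that factor replaced by one, our upper bound holds on all Gromov hyperbolic Hadamard manifolds with curvature at least $\kappa$.

Informally, take $|\kappa|=L=1$. One query at slope $s$ reveals about $ns^2/2$ nats, while volume growth charges $n-1$ nats per unit of distance. Formula (2) says that an algorithm can use essentially all of this information.

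## 2 Preliminaries

### 2.1 Riemannian Geometry

**Normalization and notation.** Rescaling the metric and the objective, we take $\kappa=-1$ and $L=1$. Hyperbolic space is $\mathbb H^n$, with $n\ge2$, and $\beta_n:=(n-1)/n$. The initial point is $o$. We write $|x|:=d(o,x)$ and $B_r:=\{x:|x|\le r\}$. The unit vector at $x$ pointing to $y$ is $u_x^y$, with $u_x^x:=0$.

**Thin triangles.** The Gromov product is $(x|y)_p:=\frac12(d(p,x)+d(p,y)-d(x,y))$. Triangles are *$\Delta$-thin* if, for all $p,x,y$ and $0\le t\le(x|y)_p$, the points at distance $t$ from $p$ on the geodesics $[p,x]$ and $[p,y]$ are within $\Delta$ of each other. Applying this twice gives
$$(x|z)_p\ge\min\{(x|y)_p,(y|z)_p\}-\Delta.\tag{3}$$
A Hadamard manifold with curvature at most $-k^2<0$ has $O(1/k)$-thin triangles (Bridson & Haefliger, 1999, Chapter III.H.1). For $\mathbb H^n$, $\Delta$ is an absolute constant.

### 2.2 Function Classes

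**Slope profile.** Let $x_\star$ be the minimizer of $f$ nearest to $o$, and let $d_0:=|x_\star|$. Set
$$F(r):=\min_{B_r}f,\qquad s(r):=-F'_+(r).$$
Since $f$ and $|\cdot|$ are geodesically convex, $F$ is convex. Hence $s$ is nonincreasing, and $s(r)>0$ exactly when $r<d_0$.

**Travel time.** The travel time to radius $R$ is
$$\mathcal T(R):=2\int_0^R\frac{dr}{s(r)^2}\in[0,\infty].$$

## 3 Algorithms and Theory

The following two conditions are in force throughout.

**Assumption 3.1** (Geometry). $\mathcal M$ is a Hadamard manifold with sectional curvature at least $-1$ and $\Delta$-thin triangles, where $\Delta\ge1$.

**Assumption 3.2** (Objective and oracle). The function $f$ is geodesically convex and attains its minimum. A query at $x$ returns a fresh sample $\mathcal G(x)$ with $\mathbb E\,\mathcal G(x)\in\partial f(x)$ and $\|\mathcal G(x)\|\le1$ almost surely.

In particular $f$ is 1-Lipschitz and $s\le1$. An *instance* is a pair $(f,\mathcal G)$. An algorithm sees only the answers $g_t=\mathcal G(x_t)$. It may be randomized, query anywhere, and output any point $\hat x$.

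Our method uses a fixed-step subroutine, whose quality is measured by one number.

**Definition 3.3.** A *$\beta$-rule* takes a closed ball $B$, a point $a\in B$ and a step $\eta>0$. It chooses queries $x_0,x_1,\ldots\in B$, each as a function of the earlier answers. For all $y\in B$, all $N$, and all answers of norm at most one, it satisfies
$$\eta\sum_{t<N}\chi(d(x_t,y))\,\langle-g_t,u_{x_t}^y\rangle\le d(a,y)+\frac{\beta\eta^2N}{2},\tag{4}$$
where $\chi$ is a fixed function with $\tanh(r/2)\le\chi(r)\le1$.

### 3.1 Riemannian Stochastic Gradient Descent

RSGD is the iteration $x_{t+1}=\exp_{x_t}(-\eta_tg_t)$.

**Lemma 3.4.** RSGD started at $a$, with constant step and projection onto $B$, is a 1-rule.

*Proof.* See Appendix A.1. ∎

The next example limits what a step size schedule can achieve. It covers RDoG, RDoWG, NRDoG and the tamed variants, with any geodesic averaging of the iterates.

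**Theorem 3.5.** For all $D>0$ and $\varepsilon\in(0,1)$, there is an instance on $\mathbb H^n$ with $d_0=D$ and the following property. If RSGD runs from $o$ for $T\ge1$ steps with arbitrary step sizes, then every $x$ in the geodesic convex hull of the iterates satisfies
$$f(x)-f(x_\star)\ge\varepsilon\Big(D+\tfrac T2\log(1-\varepsilon^2)-\log(4T)\Big).$$
For $\varepsilon^2=2D/(3T)$ and $\log T\ll D\ll T$, the right side is $(1-o(1))\sqrt{8D^3/(27T)}$.

*Proof.* See Appendix B. ∎

### 3.2 Harmonic Gradient Descent

To do better in $\mathbb H^n$, we take the gradient steps in a Hilbert space. Define $K(x,y):=\psi(d(x,y))$, where
$$\psi(0)=0,\qquad\psi'(r)=\frac{n-1}{\sinh^{n-1}r}\int_0^r\sinh^{n-1}t\,dt.$$
Thus $K(\cdot,y)$ is the smooth radial function with Laplacian $n-1$ that vanishes at $y$. For $n=2$, $\psi(r)=2\log\cosh(r/2)$. The kernel $K$ is a squared Hilbert distance, and Algorithm 1 is gradient descent in that Hilbert space, written in terms of $K$.

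> **Algorithm 1** Harmonic gradient descent (HGD)
>
> **Input:** ball $B\subset\mathbb H^n$, point $a\in B$, step $\eta$.
>
> **for** $t=0,1,\ldots$ **do**
> 1. Let $x_t$ minimize $\Phi_t(x):=K(a,x)+\eta\sum_{k<t}\psi'(d(x_k,x))\langle\tilde g_k,u_{x_k}^x\rangle$ over $B$.
> 2. Query $g_t=\mathcal G(x_t)$.
> 3. If $x_t\in\partial B$, with outward unit normal $e_t$, set $\tilde g_t=g_t-\min\{0,\langle g_t,e_t\rangle\}e_t$. Otherwise set $\tilde g_t=g_t$.

**Theorem 3.6.** On $\mathbb H^n$, HGD is a $\beta_n$-rule.

*Proof.* See Appendix C. ∎

### 3.3 Sprint and Confirm

**Learning-rate-free schedule.** At slope $s$, inequality (4) suggests progress $\eta s-\beta\eta^2/2$ per query. The best step is then $s/\beta$, which does not involve $d_0$. Algorithm 2 guesses the slope and *sprints* with the corresponding step.

Distance travelled during a sprint cannot validate the guess, because noise alone drives iterates outward in negative curvature. The algorithm therefore *confirms* its new position with a short run at a smaller step. In that run, only a true slope can produce enough outward motion.

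> **Algorithm 2** Sprint and Confirm (SaC)
>
> **Input:** budget $T$, slack $\alpha\in(0,1/30]$, confidence $\delta\in(0,1)$, and a $\beta$-rule with $\beta\in[1/2,1]$.
>
> Set $b=4\Delta/\alpha$, $a=o$, $\rho=0$, $\bar\sigma=1$.
>
> **for** $i=1,2,\ldots$ **do**
> 1. Set $\ell_i=b+\log(4i^2/\delta)$, $h_i=100\ell_i$, $m_i=10h_i/\alpha^2$, and
> $$\sigma_i=\min\Big\{\bar\sigma,\sqrt{2^{i+1}m_i/(\alpha T)}\Big\},\qquad c_i=2\beta m_i/\sigma_i^2.$$
> If $(1+9\alpha)\sum_{j\le i}c_j>(1-\alpha)T$, set $I=i$ and leave the loop.
> 2. *Sprint.* Run the rule from $a$ in $B_{\rho+m_i}$, with step $\sigma_i/\beta$, for $N=\lceil(1+8\alpha)c_i\rceil$ queries.
> 3. *Shortlist.* Call a sprint query *popular* if at least $\alpha N$ sprint queries lie within $2b$ of it. Select a maximal family of popular points with pairwise distances greater than $4b$.
> 4. *Confirm.* From each selected $z$, run $\lceil8h_i/\sigma_i^2\rceil$ steps of unprojected RSGD with step $\sigma_i/4$. The point $z$ *passes* if some iterate $x$ has $|x|\ge\rho+m_i+h_i$ and $d(x,z)\le3h_i$.
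> 5. If some $z$ passes, *accept*: set $a\leftarrow z$ and $\rho\leftarrow\rho+m_i$. Otherwise *reject*: set $\bar\sigma\leftarrow\sigma_i/\sqrt{1+\alpha}$.
>
> *Polish.* Let $W=4m_I/\alpha$ and $N_\star=\lceil\alpha T\rceil$. Run $N_\star$ steps of RSGD from $a$ with step $\sqrt{W/N_\star}$, projected onto the ball of radius $W$ about $a$. Output the running geodesic average $\hat x$ of these queries.

**Optimality gap bounds.** SaC reaches radius $R$ in essentially $\beta\mathcal T(R)$ queries.

**Theorem 3.7.** There is an absolute constant $C$ for which the following holds, with
$$w:=C\alpha^{-5}\Big(\Delta+\log\frac{2+d_0}{\delta}\Big).$$
SaC makes at most $T$ queries. If $\beta\mathcal T(R)\le(1-12\alpha)T$, then with probability at least $1-\delta$,
$$f(\hat x)\le F(R)+\sqrt{w^3/T}.$$
If $\beta\mathcal T(R+2w)\le(1-12\alpha)T$, then $f(\hat x)\le F(R)$ with probability at least $1-\delta$.

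*Proof.* See Appendix D. ∎

Maximizing over profiles gives a bound in terms of $d_0$.

**Corollary 3.8.** For every $T$, with probability at least $1-\delta$, SaC satisfies
$$f(\hat x)-f(x_\star)\le\sqrt{\frac{8\beta}{27(1-12\alpha)}\cdot\frac{d_0^3}{T}}+\sqrt{\frac{w^3}{T}}.$$

*Proof.* See Appendix D.3. ∎

*Remark 3.9.* The leading term has no logarithm, and $w$ does not depend on $T$. The ratio of the second term to the first therefore tends to zero as $d_0\to\infty$, uniformly in $T$.

### 3.4 The Speed Limit

Fix a nonincreasing profile $s_0:[0,D)\to(0,\infty)$, and write $\mathcal T_0(R):=2\int_0^Rs_0(r)^{-2}dr$. The lower bound applies even to algorithms that know $s_0$ and $D$.

**Theorem 3.10.** Let $\alpha\in(0,1/30]$, $\delta\in(0,1)$ and $w_0:=8\alpha^{-2}\log\frac1{\alpha\delta}$. Suppose that $s_0\le\alpha/(2n)$, that $w_0<R\le D$, and that
$$T\le(1-12\alpha)\,\beta_n\mathcal T_0(R-w_0).$$
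Then, for every algorithm making $T$ queries, there is an instance on $\mathbb H^n$ with $s\ge s_0$ on $[0,D)$ and $d_0\le D+w_0$ for which $\mathbb P(f(\hat x)\le F(R))\le\delta$.

*Proof.* See Appendix E. ∎

Theorems 3.6, 3.7 and 3.10 are the precise form of (2). The upper and lower bounds differ by a factor $1+O(\alpha)$ and a logarithmic shift of the endpoint $R$.

**Minimax error.** Let $\mathcal E(D,T)$ be the infimum of the errors that some $T$-query algorithm, knowing $D$, guarantees with probability $1-\delta$ on every instance on $\mathbb H^n$ with $d_0\le D$.

**Corollary 3.11.** Fix $n\ge2$ and $\delta\in(0,1)$. As $D\to\infty$ and $T/D\to\infty$,
$$\mathcal E(D,T)=(1+o(1))\sqrt{\frac{8(n-1)}{27n}\cdot\frac{D^3}{T}}.$$
Moreover, for every $\epsilon>0$ there are $\alpha$ and $D_0$ such that SaC with HGD guarantees error $(1+\epsilon)\mathcal E(D,T)$ on that class, with probability $1-\delta$, for all $D\ge D_0$ and $T\ge D_0D$.

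*Proof.* See Appendix E.4. ∎

## 4 Related Work

**Riemannian optimization.** Zhang & Sra (2016) proved the tuned rate. Hamilton & Moitra (2021) first turned hyperbolic volume growth into an information-theoretic lower bound for noisy oracles. Criscitiello & Boumal (2022) extended the obstruction to exact oracles. Criscitiello & Boumal (2023) built hard functions from distances to half-spaces, as we do, and the right-triangle recurrence in Appendix B is theirs.

Wu et al. (2026) and Criscitiello (2026) showed that relative accuracy $\epsilon$ costs $\Theta(\zeta/\epsilon^2)$ exact queries for deterministic algorithms, in a dimension that grows with the budget. Those results determine the worst case up to constant factors. Ours concern stochastic oracles in each fixed dimension, and determine both the leading constant and the dependence on the profile. We know of no earlier result of either kind for this problem.

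**Learning-rate-free optimization.** The closest work is Dodd et al. (2024), which extends DoG (Ivgi et al., 2023) to manifolds. In Euclidean space, Carmon & Hinder (2022) adapt to the distance at a doubly logarithmic cost. Carmon & Hinder (2024) defined the price of adaptivity. They showed that, at constant confidence, first-order methods pay $\Omega(\sqrt{\log\log\varrho})$ when the distance is known only up to a factor $\varrho$.

**Coding and kernels.** Channel capacity also governs noisy binary search (Burnashev & Zigangirov, 1974; Gretta & Price, 2023). Following a long transmission with a short confirmation is the idea of Yamamoto & Itoh (1979), and our change of measure follows Arimoto (1973). Invariant Hilbertian distances on $\mathbb H^n$ are classical (Faraut & Harzallah, 1974), so the embedding in Lemma C.1 is not new. Choosing the query so that a cross term vanishes is in the spirit of defensive forecasting (Vovk et al., 2005). The boundary correction in HGD adapts a device of Cutkosky (2020).

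## 5 Discussion

When the minimizer is many curvature lengths away, learning-rate-free optimization in hyperbolic space can be improved to the exact minimax constant, and no further.

These are results on query complexity, and we report no experiments. The constant in $w$ is large. SaC uses a known global gradient bound, whereas Dodd et al. need only a local one. HGD must find a constrained stationary point of a smooth, generally nonconvex function at each step. The hard oracles are unbiased and bounded, as in the model of Dodd et al., but they are not claimed to be gradients of convex sample losses.

Confirmation relies on thin triangles. The exact price of adaptivity remains open on manifolds that contain flat planes, such as the positive definite matrices.

## A Useful Results

Write $p(x,y):=(f(x)-f(y))/d(x,y)$, with $p(x,x):=0$. Convexity gives $\langle-\mathbb E\,\mathcal G(x),u_x^y\rangle\ge p(x,y)$.

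### A.1 Distance Bound for RSGD

Fix $y$ and let $Z(x)=\log\cosh d$, where $d=d(x,y)$. This function is smooth, with gradient $-\tanh(d)\,u_x^y$. Its Hessian equals $\cosh^{-2}d$ in the radial direction. By Hessian comparison, it is at most $\tanh d\coth d=1$ in the orthogonal directions. Hence, for $\|g\|\le1$,
$$Z(\exp_x(-\eta g))\le Z(x)-\eta\tanh(d)\langle-g,u_x^y\rangle+\eta^2/2.\tag{5}$$
Also $\max\{0,d-\log2\}\le Z\le d$. Projection onto a ball containing $y$ does not increase $Z$. Summing (5) proves Lemma 3.4 with $\chi=\tanh$. ∎

### A.2 Martingale Concentration Bound

**Lemma A.1.** Fix $y$ and $N$, and let each $\chi_k\in[0,1]$ be determined before $g_k$ is drawn. With probability at least $1-e^{-\ell}$, for all $t\le N$,
$$\sum_{k<t}\chi_k\,p(x_k,y)\le\sum_{k<t}\chi_k\langle-g_k,u_{x_k}^y\rangle+\sqrt{2N\ell}.$$

*Proof.* Each summand on the right lies in $[-1,1]$. Its conditional mean is at least the corresponding summand on the left. Apply the maximal Azuma–Hoeffding inequality. ∎

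### A.3 Minimizers over Balls

Let $\gamma$ be the unit-speed geodesic from $o$ to $x_\star$. For $r<d_0$, let $y_r$ minimize $f$ over $B_r$. Since $F$ is strictly decreasing on $[0,d_0]$, we have $|y_r|=r$. For $r\ge d_0$, put $\gamma(r)=y_r=x_\star$.

**Lemma A.2.** Let $x\in B_r$.

(a) $d(x,\gamma(r))\le2\big(r-(x|x_\star)_o\big)+\Delta$.

(b) $d(y_r,\gamma(r))\le3\Delta$.

(c) $p(x,y_r)\ge0$. If $d:=d(x,y_r)\ge b=4\Delta/\alpha$, then $\tanh(d/2)\,p(x,y_r)\ge(1-\alpha)s(r)$.

*Proof.* (a) Let $t=(x|x_\star)_o$. Travel from $x$ along $[x,o]$ to radius $t$, cross to $\gamma(t)$, and follow $\gamma$. The length is at most $(r-t)+\Delta+(r-t)$.

(b) We may assume $r<d_0$. Let $t=(o|x_\star)_{y_r}=r-(y_r|x_\star)_o$. The point $q$ at distance $t$ from $y_r$ on $[y_r,x_\star]$ has $f(q)\le F(r)$, so $|q|\ge r$. Thinness gives $|q|\le r-t+\Delta$. Thus $t\le\Delta$, and (a) applies.

(c) The first claim is immediate. For the second we may assume $r<d_0$. Let $q$ be the midpoint of $[y_r,x]$. Since $(x|o)_{y_r}\ge d/2$, thinness gives $|q|\le r-d/2+\Delta$. By convexity of $f$ and $F$,
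$$\tfrac12\big(f(x)+F(r)\big)\ge f(q)\ge F(|q|)\ge F(r)+s(r)(d/2-\Delta).$$
So $p(x,y_r)\ge s(r)(1-2\Delta/d)$. Finally, $\tanh(d/2)\ge1-2/d$ and $\Delta\ge1$. ∎

## B RSGD Theoretical Analysis

*Proof of Theorem 3.5.* Take $|z|=D$ and $f=\varepsilon\,d(\cdot,z)$. For $x\ne z$, let
$$\mathcal G(x)=-\varepsilon u_x^z+\sqrt{1-\varepsilon^2}\,e,$$
where $e$ is a uniformly random unit vector orthogonal to $u_x^z$. Set $\mathcal G(z)=0$.

The point $x_{t+1}$ lies on the complete geodesic through $x_t$ in direction $g_t$. By the right-triangle formula, the distance $\rho_t$ from $z$ to this line satisfies
$$\sinh\rho_t=\sqrt{1-\varepsilon^2}\,\sinh d(x_t,z).$$
We have $d(x_{t+1},z)\ge\rho_t$, and $\sinh(D-c)\le e^{-c}\sinh D$ for $c\ge0$. So all $T$ lines are at distance at least $\rho:=D+\frac T2\log(1-\varepsilon^2)$ from $z$.

We may assume $\rho>\log(4T)$. Each line subtends an angle of at most $4\arctan e^{-\rho}\le4e^{-\rho}$ at $z$. Seen from $z$, every iterate is therefore within angle $4Te^{-\rho}<1$ of $o$. In the Klein model centred at $z$, its coordinate in the direction of $o$ is at least
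$$\tanh\rho\,\cos(4Te^{-\rho})\ge1-16T^2e^{-2\rho}.$$
Geodesics are straight in this model, so the same bound holds for every $x$ in the convex hull. Hence $e^{-2d(x,z)}\le1-\tanh d(x,z)\le16T^2e^{-2\rho}$, which gives $d(x,z)\ge\rho-\log(4T)$. ∎

## C HGD Theoretical Analysis

### C.1 Supporting Analysis

**Lemma C.1.** We have $\tanh(r/2)\le\psi'(r)\le1$. There is a $C^1$ map $\Psi$ from $\mathbb H^n$ to a Hilbert space with $\|\Psi(x)-\Psi(y)\|^2=K(x,y)$. For every tangent vector $v$ at $x$,
$$\|d\Psi_xv\|^2=\tfrac{\beta_n}2\|v\|^2,\qquad2\langle d\Psi_xv,\Psi(y)-\Psi(x)\rangle=\psi'(d(x,y))\langle v,u_x^y\rangle.\tag{6}$$

*Proof.* The bounds on $\psi'$ follow by integrating
$$\frac d{dr}\big[\sinh^{n-2}r\,(\cosh r-1)\big]\le(n-1)\sinh^{n-1}r\le\frac d{dr}\sinh^{n-1}r.$$

Work in the Poincaré ball. For $\xi$ on the unit sphere, the Busemann function
$$\phi_\xi(x)=\log\frac{\|x-\xi\|^2}{1-\|x\|^2}$$
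has hyperbolic Laplacian $n-1$. Let $A_x$ be a Möbius isometry sending $x$ to $0$. Let $\nu_x$ be the pullback under $A_x$ of the uniform probability measure on the sphere.

The function $\int(\phi_\xi(x)-\phi_\xi(y))\,\nu_y(d\xi)$ is smooth and invariant under isometries. It vanishes at $x=y$ and has Laplacian $n-1$ in $x$. It therefore equals $K(x,y)$.

Möbius maps satisfy $\|A_x\xi-A_x\xi'\|=\|\xi-\xi'\|\,e^{-(\phi_\xi(x)+\phi_{\xi'}(x))/2}$. Take logarithms and integrate against $\nu_x(d\xi')$. The left side becomes a constant, so
$$\int\log\|\xi-\xi'\|\,\nu_x(d\xi')=\tfrac12\phi_\xi(x)+c(x)$$
for some function $c$. If $\sum_ia_i=0$ and $\nu=\sum_ia_i\nu_{x_i}$, it follows that
$$\sum_{i,j}a_ia_jK(x_i,x_j)=2\iint\log\|\xi-\xi'\|\,\nu(d\xi)\,\nu(d\xi')\le0.$$
For the inequality, write $-2\log r=\int_0^\infty(e^{-tr^2}-e^{-t})\,dt/t$. Gaussian kernels are positive definite, and $\nu$ has bounded density and total mass zero.

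Thus $\frac12(K(o,x)+K(o,y)-K(x,y))$ is a smooth positive definite kernel. The canonical feature map $\Psi$ of such a kernel is $C^1$ (Steinwart & Christmann, 2008, Lemma 4.34), and it has the stated distances. The first identity in (6) follows from $\psi(r)=\beta_nr^2/2+o(r^2)$. The second follows by differentiating $K(x,y)$ in $x$. ∎

### C.2 Proof of Theorem 3.6

Let $\theta_t=\Psi(a)-\eta\sum_{k<t}d\Psi_{x_k}\tilde g_k$. By (6), $\|\Psi(x)-\theta_t\|^2$ equals $\Phi_t(x)$ plus a constant. Fix $y\in B$ and put $Z_t=\|\theta_t-\Psi(y)\|^2$. Expand $Z_{t+1}$ and split $\Psi(y)-\theta_t$ at $\Psi(x_t)$. This gives
$$Z_{t+1}-Z_t=\eta\,\psi'(d(x_t,y))\langle\tilde g_t,u_{x_t}^y\rangle+\eta\langle\tilde g_t,\operatorname{grad}\Phi_t(x_t)\rangle+\tfrac{\beta_n}2\eta^2\|\tilde g_t\|^2.$$

If $x_t$ is interior, the middle term vanishes and $\tilde g_t=g_t$.

If $x_t\in\partial B$, then $\operatorname{grad}\Phi_t(x_t)$ is a nonpositive multiple of $e_t$, while $\langle\tilde g_t,e_t\rangle\ge0$. So the middle term is nonpositive. Moreover, $\tilde g_t-g_t$ is a nonnegative multiple of $e_t$, and convexity of $B$ gives $\langle e_t,u_{x_t}^y\rangle\le0$. Hence $\langle\tilde g_t,u_{x_t}^y\rangle\le\langle g_t,u_{x_t}^y\rangle$.

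In both cases $\|\tilde g_t\|\le1$. Sum over $t<N$, using $Z_N\ge0$ and $Z_0=K(a,y)\le d(a,y)$. This yields (4) with $\chi=\psi'$. ∎

## D SaC Theoretical Analysis

### D.1 Analysis of One Round

Fix a round, drop its index, and let $\rho'=\rho+m$. Probabilities are conditional on the past.

The balls of radius $2b$ around the selected points are disjoint, so at most $1/\alpha$ points are selected. Since $2\beta\ge1$, the number of queries in the round is at most
$$(1+8\alpha)c+1+\frac{9h}{\alpha\sigma^2}\le(1+9\alpha)c.$$
The loop thus uses at most $\lfloor(1-\alpha)T\rfloor$ queries, and SaC uses at most $T$.

**Lemma D.1** (Sprint). Suppose $d(a,\gamma(\rho))\le5h$ and $s(\rho+2m)\ge\sigma$. With probability at least $1-e^{-\ell}$, some selected point lies within $5b$ of $y_{\rho'}$.

*Proof.* Let $y=y_{\rho'}$. By Lemma A.2(b), $d(a,y)\le5h+m+3\Delta<(1+\alpha)m$. Put $A=\sigma^2N/(2\beta)\ge(1+8\alpha)m$. For $\eta=\sigma/\beta$ we have
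$$\eta\sigma N=2A,\qquad\beta\eta^2N/2=A,\qquad\eta\sqrt{2N\ell}\le\sqrt{8A\ell}\le\alpha A.$$
By (4) and Lemma A.1, with the stated probability,
$$\eta\sum_{t<N}\chi(d(x_t,y))\,p(x_t,y)\le d(a,y)+(1+\alpha)A.$$
Suppose that fewer than $\alpha N$ queries lie within $b$ of $y$. By Lemma A.2(c), the left side is at least $2(1-\alpha)^2A$. Then $d(a,y)\ge(1-5\alpha)(1+8\alpha)m\ge(1+\alpha)m$, a contradiction.

So at least $\alpha N$ queries lie within $b$ of $y$, and each of them is popular. By maximality, a selected point lies within $4b$ of one of them. ∎

**Lemma D.2** (Confirmation). Let $z\in B_{\rho'}$. Each of the following holds with probability at least $1-e^{-\ell}$.

(a) If $z$ passes, then $d(z,\gamma(\rho'))\le5h$ and $\rho\le d_0$.

(b) If $d(z,y_{\rho'})\le5b$ and $s(\rho+2m)\ge\sigma$, then $z$ passes.

*Proof.* The run has $N'\in[8h/\sigma^2,9h/\sigma^2]$ steps. Fix $y$ and combine (5) with Lemma A.1. Note that $\log2+\frac{9}{32}h+\frac14\sqrt{18h\ell}\le0.4h$. So, with probability at least $1-e^{-\ell}$, for all $t\le N'$,
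$$d(x_t,y)\le d(z,y)+0.4h-\frac\sigma4\sum_{k<t}\tanh(d(x_k,y))\,p(x_k,y).\tag{7}$$

(a) Take $y=x_\star$, so that the sum in (7) is nonnegative. Let $x$ be an iterate witnessing that $z$ passes. Then $|x|\ge|z|+h$ and $d(x,x_\star)\le d(z,x_\star)+0.4h$. Hence
$$(x|x_\star)_o\ge(z|x_\star)_o+0.3h>(z|x_\star)_o+\Delta.$$
By (3), $(z|x_\star)_o\ge\min\{(z|x)_o,(x|x_\star)_o\}-\Delta$, so the minimum must be its first entry. Therefore
$$(z|x_\star)_o\ge(z|x)_o-\Delta\ge|x|-d(x,z)-\Delta\ge\rho'-2h-\Delta.$$
Lemma A.2(a) gives $d(z,\gamma(\rho'))\le4h+3\Delta\le5h$. Also $d_0\ge(z|x_\star)_o\ge\rho$.

(b) Take $y=y_{\rho'+h+b}$, noting that $\rho'+h+b\le\rho+2m<d_0$. By Lemma A.2(b), $d(z,y)\le5b+h+b+6\Delta\le1.1h$.

Whenever $|x_k|<\rho'+h$, we have $d(x_k,y)\ge b$. By Lemma A.2(c), the corresponding summand in (7) is then at least $(1-\alpha)\sigma$. If this held for all $k<N'$, we would obtain $0\le1.5h-2(1-\alpha)h$, which is false.

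So there is a first $t$ with $|x_t|\ge\rho'+h$. For this $t$, (7) gives $d(x_t,y)\le1.5h$, and hence $d(x_t,z)\le2.6h$. ∎

### D.2 Proof of Theorem 3.7

**The good event.** Round $i$ uses Lemmas D.1 and D.2 at most $2+1/\alpha$ times in total. Its failure probability is at most $(2+1/\alpha)e^{-\ell_i}\le\delta/(4i^2)$. Let $\rho_i$ be the radius at the start of round $i$. By induction, the following hold together with probability at least $1-\delta/2$.

1. At the start of each round $i\le I$, $d(a,\gamma(\rho_i))\le5h_i$.
2. If round $i$ is accepted, then $\rho_i\le d_0$.
3. If round $i$ is rejected, then $\sigma_i>s(\rho_i+2m_i)$.

We work on this event, and now write $m=m_I$ and $\rho=\rho_I$.

**Distance covered.** We bound $\sum_{i\le I}c_i$. Call round $i$ *capped* if $\sigma_i<\bar\sigma$ at its start. A capped round has $c_i\le\alpha T2^{-i}$, so these rounds contribute at most $\alpha T$.

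In an uncapped round, either $\sigma_i=1$, or $\sigma_i=\sigma_j/\sqrt{1+\alpha}$ for an earlier rejected round $j$. By property 3 and $s\le1$, both cases give
$$\sigma_i^{-2}\le(1+\alpha)\,s(\rho_i+2m)^{-2}.$$
An accepted round advances the radius by $m_i$, and $s^{-2}$ is nondecreasing. So the uncapped accepted rounds contribute at most $(1+\alpha)\beta\mathcal T(\rho+2m)$.

Every other uncapped round is either rejected or is round $I$. From each of these to the next, $\sigma_i^{-2}$ grows by a factor of at least $1+\alpha$. They contribute at most
$$2\beta m\cdot\frac{1+\alpha}\alpha\cdot\frac{1+\alpha}{s(\rho+2m)^2}\le2(1+\alpha)\beta\int_{\rho+2m}^{\rho+3m/\alpha}\frac{dr}{s(r)^2}.$$
The stopping rule now gives
$$\frac{1-\alpha}{1+9\alpha}\,T<\alpha T+(1+\alpha)\beta\,\mathcal T(\rho+3m/\alpha).$$
Hence $\beta\mathcal T(\rho+3m/\alpha)>(1-12\alpha)T$, and so $R<\rho+3m/\alpha$.

**Polishing.** The point $y=y_{\max\{R,\rho\}}$ satisfies $f(y)\le F(R)$ and $d(a,y)\le5h_I+3m/\alpha+3\Delta\le W$. Write $r_t=d(x_t,y)\le2W$. Zhang & Sra (2016, Corollary 8) show that a projected step satisfies
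$$r_{t+1}^2\le r_t^2-2\eta\,r_t\langle-g_t,u_{x_t}^y\rangle+\eta^2\|g_t\|^2\,r_t\coth r_t.$$
Here $r_t\coth r_t\le3W$. Sum over $t$, and apply Lemma A.1 with $\chi_t=r_t/(2W)$. With conditional probability at least $1-\delta/2$,
$$\frac1{N_\star}\sum_{t<N_\star}\big(f(x_t)-f(y)\big)\le\frac{2W^{3/2}+2W\sqrt{2\log(2/\delta)}}{\sqrt{N_\star}}\le\frac{3W^{3/2}}{\sqrt{\alpha T}}.$$
The running average moves a fraction $1/(t+1)$ of the way toward $x_t$. By convexity and induction, $f(\hat x)$ is at most the mean of the values $f(x_t)$.

**Number of rounds.** By property 2, at most $d_0+1$ rounds are accepted. Suppose that $k\ge1$ rounds are rejected, the first being round $j\le d_0+2$. The last rejected round $i$ was executed, so
$$T\ge c_i\ge(1+\alpha)^{k-1}c_j\ge(1+\alpha)^{k-1}\alpha T\,2^{-j-1}.$$
Hence $I=O((2+d_0)/\alpha^2)$. It follows that $W=O\big(\alpha^{-4}(\Delta+\log\frac{2+d_0}\delta)\big)$, so $3W^{3/2}/\sqrt\alpha\le w^{3/2}$ for a suitable $C$. This proves the first bound.

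For the second bound, apply the first at radius $R+w$. The hypothesis gives $T\ge\beta\mathcal T(R+2w)\ge w/s(R+w)^2$. Therefore
$$\sqrt{w^3/T}\le w\,s(R+w)\le F(R)-F(R+w).\qquad∎$$

### D.3 Proof of Corollary 3.8

Let $T'=(1-12\alpha)T/\beta$. If $\mathcal T(d_0)\le T'$, take $R=d_0$ in Theorem 3.7. Otherwise choose $R<d_0$ with $\mathcal T(R)=T'$. Then $T'\le2R/s(R)^2$, so
$$F(R)-f(x_\star)\le s(R)(d_0-R)\le\sqrt{2R/T'}\,(d_0-R)\le\sqrt{\frac{8d_0^3}{27T'}}.$$
The last step maximizes over $R$, and the maximum is at $R=d_0/3$. ∎

## E Speed Limit Analysis

### E.1 The Hard Instances

Put $m=w_0/4$, $\lambda=\alpha/8$ and $J=\lceil D/m\rceil+1$. Note that $e^{-m}\le\lambda$.

Use the upper half-space model $\mathbb R^{n-1}\times(0,\infty)$, with $o=(0,1)$. The Euclidean half-ball $H(z,r)=\{x:\|x-(z,0)\|\le r\}$ is a hyperbolic half-space. For such a set $H$, let $v_H(x)$ be the gradient of $d(\cdot,H)$ when $x\notin H$, and zero otherwise. We use two standard facts.

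- The function $\log\|x-(z,0)\|$ is 1-Lipschitz for the hyperbolic metric. Hence
$$d(x,H(z,r))\ge\log\big(\|x-(z,0)\|/r\big).\tag{8}$$
- If $d=d(x,H)>0$ and $y\in H$, the formula for the angle of parallelism gives
$$\langle-v_H(x),u_x^y\rangle\ge\tanh d,\qquad\text{and hence}\qquad\|v_H(x)+u_x^y\|\le2e^{-d}.\tag{9}$$

Draw $\xi_1,\ldots,\xi_J$ independently and uniformly from the unit ball of $\mathbb R^{n-1}$. Define
$$z_0=0,\quad z_j=z_{j-1}+\lambda e^{-(j-1)m}\xi_j,\quad H_j=H(z_j,e^{-jm}),\quad\hat H_j=H(z_{j-1},2\lambda e^{-(j-1)m}).$$
Then $H_j\subset\hat H_j\subset H_{j-1}$. For $l\ge i$ we have $\|z_l-z_i\|\le2\lambda e^{-im}$, and therefore
$$x\notin H_i\ \Longrightarrow\ \|x-(z_l,0)\|\ge e^{-im}/2.\tag{10}$$

Let $\varepsilon_j=s_0(\max\{0,(j-2)m\})/\tanh m$ for $1\le j\le J$, and let $\varepsilon_{J+1}=0$. Define
$$f=\sum_{l=1}^J(\varepsilon_l-\varepsilon_{l+1})\,d(\cdot,H_l),\qquad\mu=\sum_{l=1}^J(\varepsilon_l-\varepsilon_{l+1})\,v_{H_l}.$$
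The function $f$ is geodesically convex, with minimizer set $H_J$. We have $\mu(x)\in\partial f(x)$ and $\|\mu(x)\|\le\varepsilon_1\le\alpha/n$.

The oracle returns a unit tangent vector $g$ with density $1+n\langle\mu(x),g\rangle$ relative to the uniform law. Its mean is $\mu(x)$, so Assumption 3.2 holds.

**Lemma E.1.** For every choice of $\xi$, we have $d_0\le D+w_0$ and $s\ge s_0$ on $[0,D)$. Moreover, $f(x)\le F(R)$ implies $x\in H_{J'}$, where $J'=\lfloor(R-4)/m\rfloor<J$.

*Proof.* For $t\ge0$, the point $q_t=(z_J,e^{-t})$ has $|q_t|\le t+1$. It lies in $H_l$ once $t\ge lm+1$. Thus $d_0\le Jm+2\le D+w_0$.

By (8), $d(o,H_l)\ge lm$. Given $r<D$, choose $j\in[2,J]$ with $(j-2)m\le r<(j-1)m$. Move from $y_r$ toward $x_\star$ at unit speed. The radius grows at rate at most one. Each $d(\cdot,H_l)$ is convex and vanishes at $x_\star$, so it does not increase. For $l\ge j$ we have $d(y_r,H_l)\ge m$, so by (9) its initial rate of decrease is at least $\tanh m$. Hence $s(r)\ge\varepsilon_j\tanh m\ge s_0(r)$.

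Finally, let $x\notin H_{J'}$. By (8) and (10), $d(x,H_l)\ge(l-J')m-1$ for $l>J'$. The point $q_{R-1}\in B_R$ satisfies $d(q_{R-1},H_l)\le\max\{0,(l-J')m-2\}$ for all $l$. So $f(x)\ge f(q_{R-1})+\varepsilon_{J'+1}>F(R)$. ∎

### E.2 The Cost of One Stage

Let $H_{-1}=\mathbb H^n$. Define the weight $\omega_j$ to be $\alpha^{j-i}$ on $H_{i-1}\setminus H_i$ for $0\le i\le j$, and zero on $H_j$. Then $\sum_j\omega_j\le1/(1-\alpha)$ everywhere. For queries $x_1,\ldots,x_T$, put
$$S_j=\sum_{t\le T}\omega_j(x_t),\qquad N_j=\frac{2\beta_nm}{\varepsilon_j^2}.$$

**Lemma E.2.** For $1\le j\le J$, the event $E_j=\{\hat x\in H_j,\ S_j\le(1-8\alpha)N_j\}$ has probability at most $\alpha\delta$.

*Proof.* Condition on $\xi_1,\ldots,\xi_{j-1}$ and on the algorithm's internal randomness. Append $k=\lceil\alpha N_j\rceil$ extra queries at $\hat x$. Let $\tau$ be the index of the $k$-th query that lies in $H_j$. Then $E_j$ is contained in
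$$E=\Big\{\tau\le T+k,\ \ \sum_{t\le\tau}\omega_j(x_t)\le(1-8\alpha)N_j\Big\}.$$
This event is determined by $\xi$ and the answers preceding query $\tau$.

*A reference law.* Let $\mathbb Q$ be the law obtained when the oracle uses, in place of $\mu$, the field
$$\mu'=\sum_{l<j}(\varepsilon_l-\varepsilon_{l+1})\,v_{H_l}+\varepsilon_j\,\mathbf 1_{\mathbb H^n\setminus H_{j-1}}\,v_{\hat H_j}.$$
This field has norm at most $\alpha/n$ and does not depend on $\xi_j,\ldots,\xi_J$. Under $\mathbb Q$, the queries are therefore independent of $\xi_j$. A fixed point lies in $H_j$ with probability at most $(e^{-m}/\lambda)^{n-1}$.

On $E$, at most $(1-8\alpha)N_j+k\le N_j$ of the first $\tau$ queries lie in $H_{j-1}$. So, among the first $\lfloor N_j\rfloor$ queries that fall in $H_{j-1}$, at least $k$ lie in $H_j$. Markov's inequality and $\alpha m\ge\log(8/\alpha^2)$ give
$$\mathbb Q(E)\le\alpha^{-1}(e^{-m}/\lambda)^{n-1}\le e^{-(1-\alpha)(n-1)m}.\tag{11}$$

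*Size of the signal.* On $H_{j-1}$ we have $\|\mu-\mu'\|\le\varepsilon_j$. If $x\notin H_i$ with $i<j$, then (8) and (10) give $e^{-d(x,\hat H_j)}\le4\lambda^{j-i}$. For each $l\ge j$, the vector $-v_{H_l}(x)$ points to a point of $\hat H_j$. So (9) yields
$$\|\mu(x)-\mu'(x)\|\le8\lambda^{j-i}\varepsilon_j\le\alpha^{j-i}\varepsilon_j.$$
Hence $\|\mu-\mu'\|^2\le\varepsilon_j^2(\omega_j+\mathbf 1_{H_j})$ everywhere. On $E$, it follows that
$$V:=\frac n2\sum_{t<\tau}\|\mu(x_t)-\mu'(x_t)\|^2\le\frac n2(1-7\alpha)\varepsilon_j^2N_j=(1-7\alpha)(n-1)m.$$

*Change of measure.* Write the likelihood ratio of one answer as $1+X$. Both densities lie in $[1-\alpha,1+\alpha]$. Conditionally on $\xi$ and the past,
$$\mathbb E_{\mathbb Q}X=0,\qquad\mathbb E_{\mathbb Q}X^2\le\frac{n\|\mu-\mu'\|^2}{1-\alpha},\qquad1+X\ge\frac{1-\alpha}{1+\alpha}.$$
Taylor's theorem then gives
$$\mathbb E_{\mathbb Q}(1+X)^{1+\alpha}\le1+\alpha\Big(\frac{1+\alpha}{1-\alpha}\Big)^2\frac n2\|\mu-\mu'\|^2\le\exp\Big(\alpha(1+5\alpha)\frac n2\|\mu-\mu'\|^2\Big).$$
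Let $\Lambda$ be the likelihood ratio of the answers preceding query $\tau$. Optional stopping gives $\mathbb E_{\mathbb Q}[\Lambda^{1+\alpha}e^{-\alpha(1+5\alpha)V}\mathbf 1_E]\le1$. Therefore
$$\mathbb E_{\mathbb Q}[\Lambda^{1+\alpha}\mathbf 1_E]\le e^{\alpha(1-2\alpha)(n-1)m}.$$
By Hölder's inequality and (11),
$$\mathbb P(E)=\mathbb E_{\mathbb Q}[\Lambda\mathbf 1_E]\le\Big(e^{(1-2\alpha)(n-1)m}\,\mathbb Q(E)\Big)^{\frac\alpha{1+\alpha}}\le e^{-\alpha^2m/2}=\alpha\delta.\qquad∎$$

### E.3 Proof of Theorem 3.10

By Lemma E.2 and Markov's inequality, with probability at least $1-\delta$,
$$\sum_{j=1}^{J'}N_j\mathbf 1_{E_j}\le\alpha\sum_{j=1}^{J'}N_j.$$
Suppose that this holds and that $f(\hat x)\le F(R)$. By Lemma E.1, $\hat x\in H_j$ for all $j\le J'$. For each such $j$, either $E_j$ occurs or $S_j>(1-8\alpha)N_j$. Hence
$$\frac T{1-\alpha}\ge\sum_{j=1}^{J'}S_j\ge(1-8\alpha)(1-\alpha)\sum_{j=1}^{J'}N_j.$$
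Since $s_0^{-2}$ is nondecreasing and $(J'-2)m\ge R-w_0$,
$$\sum_{j=1}^{J'}N_j\ge\tanh^2(m)\,\beta_n\mathcal T_0\big((J'-2)m\big)\ge(1-\alpha)\beta_n\mathcal T_0(R-w_0).$$
So $T\ge(1-11\alpha)\beta_n\mathcal T_0(R-w_0)$, contrary to the hypothesis.

The success probability averaged over $\xi$ is therefore at most $\delta$. Some fixed $\xi$ gives the required instance. ∎

### E.4 Proof of Corollary 3.11

Let $e_\star=\sqrt{8\beta_nD^3/(27T)}$ and fix $\alpha$. For $d_0\le D$ we have $w=O(\log D)$. By Theorem 3.6 and Corollary 3.8, SaC with HGD guarantees error
$$\big((1-12\alpha)^{-1/2}+o(1)\big)\,e_\star.$$

For the lower bound, apply Theorem 3.10 with $(1-\delta)/2$ in place of $\delta$ and $D'=D-w_0$ in place of $D$. Take $R=D'/3+w_0$ and the constant profile
$$s_0=\sqrt{2(1-12\alpha)\beta_nD'/(3T)}.$$
The hypotheses hold once $D$ and $T/D$ are large. On the resulting instance $d_0\le D$. With probability greater than $\delta$, the error exceeds
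$$F(R)-f(x_\star)\ge s_0(D'-R)=\big((1-12\alpha)^{1/2}-o(1)\big)\,e_\star.$$
Since $\alpha$ can be arbitrarily small, both claims follow. ∎
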